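\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathop{\mathbb{E}}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\fin}[1]{\Fcal^{#1}_{\mathit{fin}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\epsilon}

\title{A direct proof that EMX learnability\\ is independent of the ZFC axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the task of finding, from an i.i.d.\ sample, a finite set that carries most of the mass of an unknown countably supported distribution on a domain $X$. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff showed that this instance of expectation maximization (EMX) is learnable exactly when $|X|<\aleph_\omega$. For $X=\reals$, therefore, ZFC decides neither learnability nor the learning rate.

\medskip
We prove this theorem by two short direct arguments, without the compression schemes through which earlier proofs pass. If $|X|\leq\aleph_k$, a successful learner repeats one step $k+1$ times: well-order what is left of the domain, and discard everything above the largest sample point. If $|X|\geq\aleph_k$, then for every learner there are $k+1$ points none of which it can guess from the others.

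\medskip
The same two constructions determine the rates. For $|X|=\aleph_k$, the sample complexity is $\Theta\bigl((k+\log(1/\delta))/\eps\bigr)$, and the optimal expected error after $m$ samples is asymptotic to $(k+1)/m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whether a class of binary classifiers is PAC learnable is settled by a combinatorial quantity, its VC-dimension~\cite{VC71,BEHW}. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff~\cite{BHMSY17,BHMSY19} asked whether more general kinds of learning admit such a criterion. They considered expectation maximization (EMX), in which the learner looks for a member of a given class whose expectation under an unknown distribution is nearly maximal. For the class $\fin{X}$ of finite subsets of a domain $X$, the task reads:
\begin{quote}
\emph{From a sample of an unknown countably supported distribution on $X$, produce a finite set that is likely to contain the next point drawn.}
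\end{quote}

Their main theorem is that the learnability of $\fin{\reals}$, and its learning rate when it is learnable, are independent of ZFC. More precisely, $\fin{X}$ is learnable if $|X|<\aleph_\omega$. Otherwise it is not even weakly learnable, and finitely supported distributions witness the failure.

We give a simpler proof of the whole of this statement (Corollaries~\ref{cor:char} and~\ref{cor:ind}). The proof is contained in Section~\ref{sec:main}. It uses basic cardinal arithmetic, linearity of expectation and Markov's inequality. As in the earlier proofs, the last step quotes the classical consistency results on the size of the continuum.

\subsection{Technical contribution}

\subsubsection{Doing without compression schemes.}
The original proof~\cite{BHMSY17}, its streamlined journal version~\cite{BHMSY19}, and the accounts by Hart~\cite{Hart} and Taylor~\cite{Taylor} all go through \emph{monotone compression schemes}, which recover a finite superset of a sample from a few of its points. They require four implications:
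\begin{gather*}
\text{small domain}\ \Longrightarrow\ \text{compression}\ \Longrightarrow\ \text{learner},\\
\text{weak learner}\ \Longrightarrow\ \text{compression}\ \Longrightarrow\ \text{small domain}.
\end{gather*}
The first is a recursion on well-orderings. The second builds a learner from the reconstructions of all small subsamples and proves a generalization bound for it. (In~\cite{BHMSY19}, a scheme that saves one point is first iterated to handle long samples.) The third builds a scheme from the outputs of the learner on subsamples. The fourth is an induction that turns a scheme on one domain into a smaller scheme on a smaller domain.

Our proof has two implications and no intermediate notion. The three conversions above, from scheme to learner, from learner to scheme and from scheme to scheme, all disappear.

\subsubsection{Learning by truncation.}
On the natural numbers, one learns by outputting everything up to the largest sample point. On a suitably well-ordered uncountable set, the same truncation lowers the cardinality, so one can reorder and repeat. Our observation is that this procedure is already a learner, and an optimal one up to constants. Each round depends on a single sample point, and deleting the other points changes nothing. The error bound follows at once by leaving one point out.

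The ingredients have earlier sources. Repeated reordering of initial segments is the recursion in~\cite[Theorem~4]{BHMSY17}; as Hart~\cite{Hart} pointed out, it goes back to Kuratowski's characterization of the alephs~\cite{Kuratowski}. The leave-one-out count is classical~\cite{VC74}, and is applied to a different learner in~\cite[Theorem~2]{BHMSY17}. Insensitivity to deletions is the \emph{stability} of Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{BHMZ}. Successive cuts at extreme sample points also appear in the tolerance regions of Tukey~\cite{Tukey} and Fraser~\cite{Fraser}.

\subsubsection{Points that the learner cannot guess.}
For the converse we keep the given learner fixed and write down the support of a hard distribution, taking one point from each of $k+1$ nested sets of sizes $\aleph_k,\ldots,\aleph_0$. This is the selection argument behind the free set form of Kuratowski's theorem~\cite{Kuratowski,EHMR}. We carry it out in full on the learner itself, where it replaces both the third and the fourth implication. Testing a learner on a uniform distribution is as in~\cite[Theorem~3]{BHMSY17}. For a different learning problem, Ben-David, Mansouri and Mehrotra~\cite{BMM} also analyze the learner directly; they use the Erd\H{o}s--Rado theorem on domains of size at least $\beth_\omega$.

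\subsubsection{Optimal learning rates.}
For $|X|=\aleph_k$ and $d=k+1$, the upper bounds of~\cite{BHMSY17} are $d/(m+1)$ on the expected error and $O\bigl((d\log(d/\eps)+\log(1/\delta))/\eps^2\bigr)$ on the sample complexity. Truncation attains the first, and improves the second to $O\bigl((d+\log(1/\delta))/\eps\bigr)$. We also give matching lower bounds. These refinements are not needed for independence.

\subsection{Outline}
Section~\ref{sec:EMX} fixes the definitions. Section~\ref{sec:main} proves the characterization of learnability and the independence result. Section~\ref{sec:rates} treats the optimal rates, and Section~\ref{sec:future} poses a question about them.

\section{The EMX problem for classes of finite sets}
\label{sec:EMX}

Throughout, $X$ is an infinite set and $k,m\geq 0$ are integers. A \emph{sample} is a finite sequence of points of $X$; in inclusions it stands for the set of its entries. We write $A^{\leq m}$ for the set of samples of length at most $m$ with entries in $A$. A \emph{learner} is any function from samples to finite subsets of $X$. We adopt the convention of~\cite{BHMSY17}, under which no measurability questions arise:
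\begin{quote}
{\em {\bf Assumption.} Every distribution has countable support and is defined on all subsets of $X$.}
\end{quote}
For such a distribution $P$, finite sets can have mass arbitrarily close to $1$. So the amount by which a finite set $h$ falls short of the EMX optimum is
\[\err_P(h)=P(X\setminus h).\]

\begin{definition}[EMX learnability~\cite{BHMSY17}]
For $\eps,\delta\in(0,1)$, the \emph{sample complexity} $m_X(\eps,\delta)$ is the least $m$ for which some learner $G$ satisfies
\[\Pr_{S\sim P^m}\bigl[\err_P(G(S))\geq\eps\bigr]\leq\delta\qquad\text{for every $P$,}\]
and is $\infty$ if there is no such $m$. The class $\fin{X}$ is \emph{EMX-learnable} if $m_X(\eps,\delta)$ is finite for all $\eps,\delta\in(0,1)$, and \emph{weakly EMX-learnable} if $m_X(1/3,1/3)$ is finite.
\end{definition}

\section{EMX learnability and the cardinality of the domain}
\label{sec:main}

Theorem~\ref{thm:upper} gives a learner on small domains, and Theorem~\ref{thm:lower} defeats every learner on large ones.

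\begin{theorem}[small domains are learnable]
\label{thm:upper}
If $|X|\leq\aleph_k$, then there is a learner $G$ such that for every $P$ and $m$,
\[\ex_{S\sim P^m}\bigl[\err_P(G(S))\bigr]\leq\frac{k+1}{m+1}.\]
\end{theorem}

\begin{proof}
For each $Y\subseteq X$ fix a well-ordering $\preceq_Y$ whose order type is the cardinal $|Y|$. On the empty sample $G$ outputs $\emptyset$. On any other sample $S$ it acts as follows.
\begin{quote}
Start with $Y=X$, and repeat $k+1$ times:\\
\hspace*{1.5em}let $p$ be the $\preceq_Y$-largest point of $S$, and mark one position of $S$ holding $p$;\\
\hspace*{1.5em}replace $Y$ by $\{y\in Y: y\preceq_Y p\}$.\\
Output $Y$.
\end{quote}
The set $Y$ contains $S$ at all times. While $Y$ is infinite, each round replaces it by a proper initial segment and so lowers its cardinality. Hence the output is finite. Moreover,
\begin{equation}
\label{eq:stable}
\text{deleting unmarked positions from $S$ does not change $G(S)$,}
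\end{equation}
because each round in turn starts from the same $Y$ and finds the same $p$.

Now draw $T=(x_1,\ldots,x_{m+1})\sim P^{m+1}$, and let $T^{-i}$ be $T$ with position $i$ deleted. If $i$ is unmarked in the run on $T$, then $x_i\in G(T)=G(T^{-i})$. So at most $k+1$ of the $m+1$ events ``$x_i\notin G(T^{-i})$'' occur together, and their probabilities sum to at most $k+1$. Each of them has probability $\ex_{S\sim P^m}[\err_P(G(S))]$, since $x_i$ is independent of $T^{-i}$.
\qed
\end{proof}

\begin{theorem}[large domains need large samples]
\label{thm:lower}
If $|X|\geq\aleph_k$, then for every learner $G$ and every $m$ there is a set $A\subseteq X$ of $k+1$ points such that
\[G(S)\cap A\subseteq S\qquad\text{for all }S\in A^{\leq m}.\]
In particular, if $P$ is uniform on $A$, then $\err_P(G(S))\geq 1-\frac{m}{k+1}$ for all $S\in A^m$.
\end{theorem}

\begin{proof}
Fix sets $\emptyset=X_{-1}\subset X_0\subset\cdots\subset X_k\subseteq X$ with $|X_i|=\aleph_i$ for $i\geq0$. For $i=k,k-1,\ldots,0$, in this order, put $B_i=X_{i-1}\cup\{a_j: i<j\leq k\}$ and pick
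\[a_i\in X_i\quad\text{outside}\quad B_i\cup\bigcup_{S\in B_i^{\leq m}}G(S).\]
This is possible because the excluded set is finite if $i=0$, and has cardinality $\aleph_{i-1}$ if $i>0$.

Let $A=\{a_0,\ldots,a_k\}$. The set $B_i$ contains every $a_j$ with $j\neq i$: those with $j>i$ by definition, and those with $j<i$ because they lie in $X_{i-1}$. As $a_i\notin B_i$, the points are distinct. If $S\in A^{\leq m}$ omits $a_i$, then $S\in B_i^{\leq m}$, so $G(S)$ omits $a_i$ too.
\qed
\end{proof}

\begin{corollary}
\label{cor:char}
Let $\eps,\delta\in(0,1)$. If $|X|=\aleph_k$, then
\[(1-\eps)(k+1)<m_X(\eps,\delta)\leq\frac{k+1}{\eps\delta}.\]
If $|X|\geq\aleph_\omega$, then $m_X(\eps,\delta)=\infty$. Thus EMX learnability and weak EMX learnability of $\fin{X}$ are both equivalent to $|X|<\aleph_\omega$. All of this remains true if only finitely supported distributions are allowed.
\end{corollary}

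\begin{proof}
The upper bound is Theorem~\ref{thm:upper} and Markov's inequality, with $m=\lfloor (k+1)/(\eps\delta)\rfloor$. If $|X|\geq\aleph_k$ and $m\leq(1-\eps)(k+1)$, then by Theorem~\ref{thm:lower} every learner has error at least $\eps$ with probability $1$ on some finitely supported distribution. When $|X|\geq\aleph_\omega$ this applies to every $k$.
\qed
\end{proof}

We now use the results of G\"odel and Cohen~\cite{Godel,Cohen} in their standard form~\cite[Chapters~VI and~VII]{Kunen}: if ZFC is consistent, then it stays consistent after adding any one of the statements $2^{\aleph_0}=\aleph_k$, for an integer $k\geq1$, or the statement $2^{\aleph_0}=\aleph_{\omega+1}$.

\begin{corollary}[independence~\cite{BHMSY17}]
\label{cor:ind}
Assume that ZFC is consistent. Then ZFC neither proves nor refutes that $\fin{\reals}$ is EMX-learnable, or weakly EMX-learnable, over countably supported distributions. Even together with the assumption that the class is learnable, ZFC does not determine its sample complexity.
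\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:char}. If $2^{\aleph_0}=\aleph_{\omega+1}$, the class is not weakly learnable. If $2^{\aleph_0}=\aleph_k$, it is learnable and $\frac23(k+1)<m_\reals(1/3,1/3)\leq 9(k+1)$. These ranges are disjoint for $k=1$ and $k=26$, for example.
\qed
\end{proof}

\subsection*{Learners versus monotone compression schemes}
Although we did not use compression, the two theorems of~\cite{BHMSY17} that relate it to cardinality can be read off from the proofs above. Suppose $|X|\leq\aleph_k$. By~\eqref{eq:stable}, the marked part $S'$ of any sample $S$ has length at most $k+1$ and satisfies $G(S')\supseteq S$. That is, $G$ is a monotone compression scheme of size $k+1$. Suppose instead that $|X|\geq\aleph_{k+1}$. Theorem~\ref{thm:lower}, applied to any proposed reconstruction function with $m=k+1$, gives $k+2$ points that it cannot reconstruct from $k+1$ or fewer of them.

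\section{On the optimal learning rates}
\label{sec:rates}

Property~\eqref{eq:stable} also yields a logarithmic dependence on $1/\delta$. A bound of the following order is known for all stable compression schemes~\cite{BHMZ}. We prove it by random subsampling, in the manner of Clarkson and Shor~\cite{CS}.

\begin{theorem}
\label{thm:tail}
The learner of Theorem~\ref{thm:upper} satisfies, for every $P$, $m$ and $\eps\in(0,1)$,
\[\Pr_{S\sim P^m}\bigl[\err_P(G(S))\geq\eps\bigr]\leq 2^{k+1}(1-\eps/2)^m.\]
This is at most $\delta$ once $m\geq\frac{2}{\eps}\bigl((k+1)\ln2+\ln(1/\delta)\bigr)$.
\end{theorem}

\begin{proof}
Split $S$ into $S'$ and $S''$ by tossing an independent fair coin for each position. Let $E$ be the event that $\err_P(G(S'))\geq\eps$ and yet $S''\subseteq G(S')$. Conditioning on the coins and on $S'$ gives
\[\Pr[E]\leq\ex\bigl[(1-\eps)^{\mathrm{length}(S'')}\bigr]=(1-\eps/2)^m.\]
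Now condition on a sample $S$ with $\err_P(G(S))\geq\eps$. With probability at least $2^{-(k+1)}$ all marked positions go to $S'$. Then $G(S')=G(S)$ by~\eqref{eq:stable}, and $E$ occurs. Hence $\Pr[E]\geq2^{-(k+1)}\Pr[\err_P(G(S))\geq\eps]$.
\qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:tail} are tight in the following sense. Let
\[e_m(X)=\inf_G\,\sup_P\ \ex_{S\sim P^m}\bigl[\err_P(G(S))\bigr]\]
be the optimal expected error after $m$ samples.

\begin{theorem}
\label{thm:sharp}
Let $|X|=\aleph_k$.
\begin{enumerate}
\item For $\eps,\delta\in(0,1/2]$, with absolute implied constants,
\[m_X(\eps,\delta)=\Theta\Bigl(\frac{k+\log(1/\delta)}{\eps}\Bigr).\]
\item For every $m$,
\[\frac{k+1}{m+1}\biggl(1-\Bigl(\frac{k}{k+1}\Bigr)^{m+1}\biggr)\leq e_m(X)\leq\frac{k+1}{m+1}.\]
\end{enumerate}
\end{theorem}

The lower bounds are variations on Theorem~\ref{thm:lower}, and are proved in the appendix. When $|X|\geq\aleph_\omega$, Theorem~\ref{thm:lower} gives $e_m(X)=1$ for all $m$. So whenever $\fin{\reals}$ is learnable, its learning curve identifies the size of the continuum.

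\begin{corollary}
$2^{\aleph_0}=\aleph_k$ if and only if $\lim_{m\to\infty}m\cdot e_m(\reals)=k+1$. In particular, the Continuum Hypothesis is equivalent to $e_m(\reals)\sim 2/m$.
\end{corollary}

\section{Future research}
\label{sec:future}

\subsubsection{The exact learning curve.}
The two bounds on $e_m(X)$ in Theorem~\ref{thm:sharp} coincide for $k=0$. For each fixed $k\geq1$ they differ by a term that is exponentially small in $m$.
\begin{question}
Let $k\geq1$ and $|X|=\aleph_k$. Does ZFC determine the exact value of $e_m(X)$ for every $m$?
\end{question}

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:tail} and~\ref{thm:upper}. For the lower bounds, fix a learner $G$ and a sample size $m$.

\medskip\noindent
\emph{Part 1.} We use the standard weightings from PAC lower bounds~\cite{BEHW,EHKV}. Suppose that for every $P$ the error of $G$ is at least $\eps$ with probability at most $\delta$.

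Take any $a\in X$, and a point $b\neq a$ outside $G(a,\ldots,a)$, where $a$ is repeated $m$ times. Give $b$ mass $\eps$ and $a$ mass $1-\eps$. With probability $(1-\eps)^m\geq e^{-2\eps m}$ the sample is $(a,\ldots,a)$, and then the error is at least $\eps$. Hence $m\geq\ln(1/\delta)/(2\eps)$.

If $k\geq1$, take the points $a_0,\ldots,a_k$ of Theorem~\ref{thm:lower}. Give $a_0$ mass $1-2\eps$ and each of the others mass $2\eps/k$. The error can be less than $\eps$ only if more than $k/2$ entries of the sample differ from $a_0$. The expected number of such entries is $2\eps m$, so Markov's inequality gives $1/2\leq1-\delta\leq 4\eps m/k$. Hence $m\geq k/(8\eps)$, which also holds for $k=0$. Averaging the two bounds on $m$ proves the claim.

\medskip\noindent
\emph{Part 2.} Put $d=k+1$ and fix $n\geq1$. We repeat the construction of Theorem~\ref{thm:lower}, now taking $n$ points from each $X_i$. For $i=k,\ldots,0$, and within each $i$ for $t=n,\ldots,1$, let $B_{i,t}$ consist of $X_{i-1}$ and all points picked so far, and pick
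\[a_{i,t}\in X_i\quad\text{outside}\quad B_{i,t}\cup\bigcup_{S\in B_{i,t}^{\,m}}G(S).\]
As before, the excluded set has cardinality less than $\aleph_i$. The $dn$ points are distinct, and all of them other than $a_{i,1},\ldots,a_{i,t}$ lie in $B_{i,t}$.

Let $P$ be uniform on the $dn$ points. A sample avoids $a_{i,1},\ldots,a_{i,t}$ with probability $(1-\frac{t}{dn})^m$, and in that case $G$ misses $a_{i,t}$. Summing over $i$ and $t$,
\[\ex_{S\sim P^m}\bigl[\err_P(G(S))\bigr]\geq\frac1n\sum_{t=1}^n\Bigl(1-\frac{t}{dn}\Bigr)^m.\]
As $n\to\infty$, the right-hand side tends to
\[\int_0^1\Bigl(1-\frac ud\Bigr)^m\,\mathrm{d}u=\frac{d}{m+1}\biggl(1-\Bigl(1-\frac1d\Bigr)^{m+1}\biggr).\]
Since $G$ was arbitrary, this is a lower bound on $e_m(X)$.
\qed
\end{proof}

\end{document}
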